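# Density-ratio robust filtering of linear systems is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the computational cost of filtering a linear system whose initial state, transitions and measurements are described by *density ratio* classes, or *constant odds-ratio* (COR) models, around Gaussian densities. The task is to compute the upper posterior mean of a linear function of the state. The three imprecision parameters are fixed, the state dimension and the horizon $t$ belong to the input, and the numerical data have polynomial magnitude. First, we show that polynomial space suffices and that the Kalman estimate is within $O(\sqrt t)$ Kalman standard deviations of the answer. Second, when the transitions are precise, we give a fully polynomial approximation scheme. Third, for any positive imprecision in the transitions, we prove that an error of $c\sqrt t$ standard deviations is PSPACE-hard to achieve, for some $c>0$, if the measurement matrix may vary in time. For time-invariant observable systems, the same holds with error $t^\beta$ for every $\beta<1/2$. Finally, we extend the time-varying result to other sub-Gaussian sets of noise distributions that have an imprecise mean and a common positive lower density.

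*Keywords:* Density ratio class, generalised Bayes rule, Kalman filter, computational complexity, interactive proofs.

## 1. Introduction

We consider the estimation of the state of a discrete-time linear system from noisy measurements. When all distributions are known and Gaussian, the Kalman filter (KF) computes the posterior mean in time polynomial in the state dimension and in the horizon. When they are only known to lie in given sets, Walley's theory [3] prescribes the generalised Bayes rule, which returns the range of the posterior means. A basic question is whether this range can be computed at a comparable cost.

There are reasons to hope so. An imprecise initial mean can be handled by a set-valued KF [5]. Propagating the vertices of polytopes of distributions is expensive [6], but the vertices can be avoided by working with lower expectations [2]. On finite state spaces this yields polynomial algorithms [7], and filtering is polynomial under both epistemic irrelevance and strong independence [8]. The hardness results for credal networks in [8] concern other graphs and queries. Distributionally robust filters such as [9, 10] optimise a worst-case mean squared error, which is a different task.

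Benavoli and Zaffalon [1] developed the filter of [2] for the density ratio class [4], that is, for the densities proportional to a function $p$ with
$$(1-\epsilon)p_0(x)\le p(x)\le p_0(x).$$
They identified the undominated estimates under squared loss with the set $\mathcal X^*$ of posterior means. For Gaussian $p_0$, they proposed to compute $\mathcal X^*$ by sampling and bisection, and argued that the cost is close to that of precise methods. They did not bound the number of samples needed for a prescribed accuracy.

In this paper we settle the worst-case cost of their filter when the state dimension is part of the input. Fix the imprecision parameters $\epsilon_0,\epsilon_s,\epsilon_m$ of the initial state, the dynamics and the measurements. As in [1], the noise distributions may depend on the state. Errors are measured in KF standard deviations, and numerical data have polynomial magnitude.

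First, the upper posterior mean can be computed in polynomial space, and the KF approximates it within $O(\sqrt t)$ (Theorem 1). Second, if $\epsilon_s=0$, it can be approximated in time polynomial in the size of the problem and the inverse accuracy (Theorem 2).

Third, and this is the main result, for every $\epsilon_s>0$ it is PSPACE-hard to approximate within $c\sqrt t$, with a time-varying measurement matrix (Theorem 4). Thus, unless $\mathrm{BPP}=\mathrm{PSPACE}$, no efficient randomised algorithm improves by more than a constant factor on the worst-case error made by ignoring the imprecision. Under all the assumptions of [1, Sec. 10], including time invariance and observability, hardness holds with error $t^\beta$ for every $\beta<1/2$ (Theorem 5).

Finally, the time-varying result extends to other sub-Gaussian noise models with an imprecise mean and a common positive lower density (Theorem 6). A Gaussian with an interval-valued mean is one of them.

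Games against nature are known to be PSPACE-hard [11], even to approximate [12]. They rely on logical payoffs and on fair coins, and our model supplies neither: its log-likelihood is quadratic, and every process noise can be biased. We therefore let the imprecision play both roles in an interactive proof, including the tossing of the coins. Conditioning on the data acts as an opponent who tries to predict those coins. We arrange that a false statement can only be proved by making a constant fraction of the coins predictable. The link between exponential-quadratic integrals and deterministic games goes back to [14]; the other borrowed tools are identified in Section 4.

### Notation

We write $\phi$ for the standard Gaussian density, $E_0$ for expectation under independent standard Gaussian variables, and $x^\pm=\max(\pm x,0)$. The observations are $\tilde y^t=(\tilde y_1,\dots,\tilde y_t)$. The parameters $\epsilon_0,\epsilon_s,\epsilon_m\in[0,1)$ are fixed rationals, on which constants may depend. We put $\kappa_0=1/(1-\epsilon_0)$, and define $\kappa_s,\kappa_m$ likewise.

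## 2. The COR filter in the linear Gaussian case

The nominal model, with centred prior and whitened measurements, is
$$x_0=G_0\xi_0,\qquad x_k=A_kx_{k-1}+G_k\xi_k,\qquad y_k\sim\mathcal N(C_kx_k,I),\qquad k=1,\dots,t,\tag{1}$$
where the $\xi_k$ are independent standard Gaussian vectors. Thus $P_0=G_0G_0^T$ and $Q_k=G_kG_k^T$. Up to a constant, the likelihood is
$$\ell(\xi)=\exp\Big(-\tfrac12\sum_k\|\tilde y_k-C_kx_k\|^2\Big).$$

The COR class of *ratio* $K$ around $p_0$ consists of the probability densities $qp_0$ with $\sup q\le K\inf q$. In particular, $1/K\le q\le K$. The upper expectation of $f$ over this class is the root $\mu$ of
$$K\,E_{p_0}(f-\mu)^+=E_{p_0}(f-\mu)^-,\tag{2}$$
and it is attained by a two-valued $q$ [1, Sec. 6].

The posteriors of the COR filter are the laws $\pi$ whose density with respect to the nominal law of $\xi$ is proportional to
$$\ell\;\prod_{k=0}^tq_k\;\prod_{k=1}^tr_k.\tag{3}$$
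Here $q_k$ and $r_k$ are measurable functions of $\xi_0,\dots,\xi_k$. Given the past, $q_k$ defines a density for $\xi_k$ in the COR class of ratio $\kappa_s$, or $\kappa_0$ if $k=0$. The factor $r_k\in[1/\kappa_m,\kappa_m]$ is the relative value of the measurement density at the observed point [1, Th. 4].

Let $\overline E[f|\tilde y^t]=\sup_\pi E_\pi f$. By backward induction, this is the root $\mu$ of
$$\Psi[\ell\cdot(f-\mu)]=0,\qquad \Psi[G]:=\sup_{q,r}E_0\Big[G\prod q_k\prod r_k\Big]=\overline E_{\xi_0}\overline E_{\xi_1}\psi\cdots\overline E_{\xi_t}\psi\,G.\tag{4}$$
In (4), $\psi(x)=\kappa_mx^+-x^-/\kappa_m$, and $\overline E_{\xi_k}$ applies (2) to the variable $\xi_k$. This is the upper form of [1, Eq. (57)].

An *instance* consists of the rational data in (1), the observations and a vector $a$. Its *size* $S$ is the maximum of $t$, the dimensions, and the absolute values of all numerators and denominators. Let $a^T\hat x_t$ and $\sigma>0$ be the KF mean and standard deviation of $a^TX_t$. We wish to compute
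$$\Gamma=\overline E[f|\tilde y^t],\qquad f=(a^TX_t-a^T\hat x_t)/\sigma.\tag{5}$$
The support function of $\mathcal X^*$ in the direction $a$ is then $a^T\hat x_t+\sigma\Gamma$.

**Lemma 1.** *The upper mean $\gamma(K)$ of the COR class of ratio $K$ around $\phi$ satisfies*
$$\sqrt{2\ln K}-3\le\gamma(K)\le\sqrt{2\ln K}.$$

*Proof:* Write $\gamma=\gamma(K)$. The extremal density is at most $K\phi$, so Jensen's inequality for $e^{\gamma x}$ gives $e^{\gamma^2}\le Ke^{\gamma^2/2}$. For a standard Gaussian $Z$, equation (2) reads $(K-1)E(Z-\gamma)^+=\gamma$. Since $E(Z-\gamma)^+\ge\phi(\gamma+2)$, we get $K\le1+\gamma/\phi(\gamma+2)\le e^{(\gamma+3)^2/2}$. ■

**Theorem 1.** *Let $K_*=\kappa_0(\kappa_s\kappa_m)^{2t}$. Every instance satisfies $0\le\Gamma\le\sqrt{2\ln K_*}=O(\sqrt t)$. Moreover, $\Gamma$ can be computed within $\delta$ in space polynomial in $S$ and $\log(1/\delta)$.*

*Proof:* The nominal posterior is one of the laws (3), and all of them lie in the COR class of ratio $K_*$ around it. Lemma 1 gives the bounds.

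Write $\ell=\exp(-\frac12\|\tilde y^t-O\xi\|^2)$. The entries of $O$ and the coefficients of $f$ are at most $e^{\mathrm{poly}(S)}$ in absolute value. Hence
$$E_0\ell\ge\det(I+OO^T)^{-1/2}e^{-\|\tilde y^t\|^2/2}\ge e^{-\mathrm{poly}(S)}.\tag{6}$$
The function $\mu\mapsto\Psi[\ell(f-\mu)]$ decreases at rate at least $E_0\ell/K_*$. For bisection, it is therefore enough to evaluate it to polynomially many bits.

We have $|\Psi[G]-\Psi[G']|\le K_*E_0|G-G'|$. We may thus replace $\ell(f-\mu)$ by a step function on a product grid of exponentially small mesh, equal to zero outside a cube of polynomial side. Each operator in (4) then acts on exponentially many values. Solve (2) by bisection, accumulating its sums term by term and recomputing each value recursively when it is needed.

The recursion has depth $O(t)$. The difference of the two sides of (2) has slope at most $-1$, and the operators in (4) are $\kappa_m$-Lipschitz in the supremum norm. Polynomially many bits at each level therefore suffice. ■

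## 3. The case of precise dynamics

If only the prior and the measurements are imprecise, the problem reduces to a scalar one.

**Theorem 2.** *If $\epsilon_s=0$, then $\Gamma$ can be computed within $\delta$ in time polynomial in $S$ and $1/\delta$.*

*Proof:* Let $\pi_0$ be the nominal posterior. After rescaling, the laws (3) are proportional to $r_0r_1\cdots r_t\,\pi_0$, where $r_k(\xi_0,\dots,\xi_k)$ ranges freely over $[1,\bar r_k]$. Here $\bar r_0=\kappa_0$ and $\bar r_k=\kappa_m^2$ for $k\ge1$.

Under $\pi_0$, decompose $f=\Delta_0+\dots+\Delta_t$ into martingale differences with respect to $\xi_0,\dots,\xi_t$. Since $\pi_0$ is Gaussian, $\Delta_k$ is Gaussian and independent of $\xi_0,\dots,\xi_{k-1}$. The variances sum to one and are obtained by rational linear algebra.

Clip each $\Delta_k$ to $[-T,T]$ and round it to a multiple $\tilde\Delta_k$ of $\delta/(4t+4)$. Every posterior is at most $K_*\pi_0$. Hence a suitable $T=O(\sqrt{t+\ln(1/\delta)})$ gives $E_\pi|f-\sum\tilde\Delta_k|\le\delta/2$ for all $\pi$.

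By backward induction, the upper expectation of $\sum\tilde\Delta_k$ is the root $\mu$ of $U_{-1}(0)=0$, where
$$U_t(x)=x-\mu,\qquad U_{k-1}(x)=E_{\pi_0}\big[\bar r_kU_k(x+\tilde\Delta_k)^+-U_k(x+\tilde\Delta_k)^-\big].$$
Only polynomially many values of $x$ occur. Rounding errors are amplified by at most $K_*$ times a polynomial, and $U_{-1}(0)$ decreases in $\mu$ at rate at least one. Bisection with polynomially many bits completes the computation. ■

## 4. A forecasting game

A *forecasting game* has moves $u_1,\dots,u_N\in[-1,1]$, made in this order by one player. The moves in a set $\mathcal C$, of size $n_c$, are called *coins*. Just before coin $u_i$, an opponent announces a real forecast $p_i$. The player receives
$$J(u,p)=\frac1{n_c}\sum_{i\in\mathcal C}(u_i-p_i)^2+B(u),\qquad B(u)=\frac1{8n_b}\sum_{(i,j,\pm)}(u_i\pm u_j)^2.\tag{7}$$
The last sum runs over a given list of $3n_b$ triples with $i\le j$.

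Deciding the truth of a quantified Boolean formula $\Phi$ is PSPACE-complete [22]. We reduce it to this game using three published results.

**(F1) Arithmetisation** [15, 16]; see [17] for this form. From $\Phi$ one obtains, over any finite field, multivariate polynomials $f_0,\dots,f_L$ of total degree at most $d$, where $L,d\ge1$ are polynomial in $|\Phi|$. The value $f_0(0)$ is $1$ if $\Phi$ is true and $0$ otherwise. The polynomial $f_L$ can be evaluated in polynomial time. For $i<L$, a polynomial-time rule computes $f_i(x)$ from $x$ and the values of $f_{i+1}$ at two points $x',x''$, themselves computable from $i$ and $x$ in polynomial time.

**(F2) Codes** [21]. There are binary linear codes, constructible in polynomial time, whose relative distance is at least an absolute constant $\delta_0>0$.

**(F3) Proofs of proximity** [19, 20]. For every $\delta_1>0$ there are $\delta_2>0$ and a polynomial-time map from Boolean circuits with input $x$ to 3-CNF formulas in $(x,z)$, with two properties. If the circuit accepts $x$, some $z$ satisfies all clauses. If $x$ differs from every accepted string in more than a fraction $\delta_1$ of its positions, every $z$ violates at least a fraction $\delta_2$ of the clauses.

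The proof below merges claims along a curve, as in [18], and repeatedly encodes the history of a protocol, as in the debates of [12]. Debates that tolerate corrupted communication appear in [13]. The forecasts come from the usual mixture strategy for logarithmic loss [23].

**Theorem 3.** *There are an absolute constant $c_0\in(0,1)$ and a polynomial-time map from formulas $\Phi$ to forecasting games with the following properties.*

1. *If $\Phi$ is true, the moves outside $\mathcal C$ can be chosen in $\{\pm1\}$, each as a function of the earlier moves, so that $B(u)=1$ whatever signs the coins take.*
2. *If $\Phi$ is false, there are continuous forecasts $p_i(u_1,\dots,u_{i-1})\in[-1,1]$ such that $J(u,p)\le2-c_0$ for every $u\in[-1,1]^N$.*

In the first case the player secures $J\ge2$ by giving each coin the sign opposite to its forecast.

*Proof:* Fix $\delta_1$ so that $16\delta_1<\delta_0$ and the binary entropy of $8\delta_1$ is at most $1/4$. Take $\delta_2$ from (F3). We work over the field with $2^b$ elements, where $b$ is the least integer satisfying $b\ge\max(32,4/\delta_2)$ and $2^{b/2}\ge4L^2d$.

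*Step 1: a protocol in which cheating requires luck in half of the rounds.* The verifier keeps lists $\mathcal L_0,\dots,\mathcal L_L$. An entry $(x,v)$ of $\mathcal L_i$ is the claim $f_i(x)=v$. Initially the only claim is $f_0(0)=1$, and no claim is ever removed.

There are $2L$ rounds. In each round, and for every nonempty $\mathcal L_i$ with $i<L$, let $c_i$ be the polynomial curve of least degree that passes through the points of $\mathcal L_i$ at fixed distinct parameter values. The prover sends a univariate polynomial $\tilde f_i$ of degree at most $4Ld$. It must take the claimed values at those parameters. One field element $\rho$, common to all $i$, is then issued as a challenge.

At the start of the next round, if there is one, the prover supplies values of $f_{i+1}$ at the two points associated with $c_i(\rho)$. Under the rule of (F1), these must yield $\tilde f_i(\rho)$. The two claims are appended to $\mathcal L_{i+1}$, so no list exceeds $4L$ entries. A transcript is *accepted* if all these checks succeed and all claims in $\mathcal L_L$ are true. Messages are padded to fixed lengths.

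If $\Phi$ is true, the honest prover is accepted for every sequence of challenges.

Call a challenge *lucky* if it is a root of one of the nonzero polynomials among the $\tilde f_i-f_i\circ c_i$. Given the history $T_k$ that precedes the $k$th challenge, at most $4L^2d\le2^{b/2}$ values are lucky.

Suppose $\Phi$ is false, so that $\mathcal L_0$ contains a false claim. If $\mathcal L_i$ contains a false claim and $i<L$, then $\tilde f_i\ne f_i\circ c_i$. A challenge that is not lucky then forces a false claim into $\mathcal L_{i+1}$. In an accepted transcript no false claim reaches $\mathcal L_L$. Hence at least $L$ of its first $2L-1$ challenges are lucky.

*Step 2: the game.* Pad the histories to a common length and encode them by (F2). Repeating codewords if necessary, assume that their length $l$ is a multiple of $b$. Represent a transcript by the string that lists, for each round, the codeword of $T_k$ followed by $l/b$ copies of the $k$th challenge.

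A circuit of polynomial size recognises the strings that represent accepted transcripts, since the last round determines the transcript. Apply (F3) to this circuit. In the resulting formula, identify the variables that stand for copies of the same challenge bit.

The first move $u_1$ is a reference sign, and a move is read as *true* when it equals $u_1$. Next, for each round, the player makes $l$ moves for the codeword and $b$ moves for the challenge. The challenge moves are the coins, so $n_c=2Lb$. The auxiliary variables come last.

Replace each clause $l_1\vee l_2\vee l_3$ by two constraints with a new auxiliary sign $s$. They require that $(l_1,l_2,s)$ be not all equal and that $(-s,l_3,-u_1)$ be not all equal. Both can be met exactly when the clause is true. Let $n_b$ be the number of constraints.

For three signs, the sum of the squared pairwise differences is $0$ if they are equal and $8$ otherwise. Thus the fraction of satisfied constraints has the form $B(u)$ in (7). The honest prover and (F3) give assertion 1.

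*Step 3: forecasts against sign vectors.* Let $\Phi$ be false and $u\in\{\pm1\}^N$. In round $k$, at most one history has a codeword within distance $8\delta_1l$ of the $l$ moves just played. If one exists, let $\mathcal U_k$ be the set of coin vectors within distance $8\delta_1b$ of a challenge that is lucky for it. Otherwise let $\mathcal U_k$ be empty. Then $|\mathcal U_k|\le2^{3b/4}$.

Let $\nu_k$ be the equal mixture of the uniform laws on $\{\pm1\}^b$ and on $\mathcal U_k$, or just the former if $\mathcal U_k$ is empty. Let $2p_i$ be the mean of coin $i$ under $\nu_k$, given the earlier coins of the round.

For $-1<x\le1$ we have $\ln(1+x)\le x-x^2/4$. Taking $x=2p_iu_i$ and summing over the coins of the round gives
$$\sum_i(u_i-p_i)^2\le b-\sum_i\ln(1+2p_iu_i)=b-\ln\big(2^b\nu_k(\text{coins})\big).\tag{8}$$
This is always at most $b+\ln2$. It is at most $b+\ln2-\frac b4\ln2$ when the coins lie in $\mathcal U_k$.

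If $B(u)\le1-\delta_2/2$, it follows that $J\le2-\delta_2/4$.

Otherwise, fewer than a fraction $\delta_2$ of the clauses fail. By (F3), the string played differs in at most $4\delta_1Ll$ positions from that of an accepted transcript. At most $L/2$ rounds contain more than $8\delta_1l$ differences, and that transcript has at least $L$ lucky rounds. The coins therefore lie in $\mathcal U_k$ in at least a quarter of the $2L$ rounds, and
$$J\le2+\frac{\ln2}b-\frac{\ln2}{16}\le2-\frac{\ln2}{32}.$$
We may take $c_0=\min(\delta_2/4,1/50)$.

*Step 4: fractional moves.* For $u\in[-1,1]^N$, let $\tilde u$ have independent $\pm1$ coordinates with mean $u$. Use the forecasts $\bar p_i=E\,p_i(\tilde u)$, which are polynomials in $u_1,\dots,u_{i-1}$. Since $J$ is convex, $J(u,\bar p)\le E\,J(\tilde u,p(\tilde u))\le2-c_0$. ■

## 5. The case of imprecise dynamics

From now on $\epsilon_s>0$ and $g=\gamma(\kappa_s)>0$. A density in the COR class of ratio $\kappa_s$ around $\phi$ has mean in $[-g,g]$ and second moment at most $\kappa_s$. The extremal densities, of means $\pm g$, have Gaussian tails. Hence, for some constant $v_*$, they satisfy
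$$Ee^{s(W-EW)}\le e^{v_*s^2/2}\qquad(s\in\mathbb R).\tag{9}$$
We shall also use the following form of Jensen's inequality, in which KL denotes relative entropy:
$$-\ln E_Pe^{-F}\le E_{P'}F+\mathrm{KL}(P'\|P).\tag{10}$$

### 5.1. Register systems

A *register system* has state
$$x_k=(\Theta,W_{k-t+1},\dots,W_k)\in\mathbb R^{t+1},$$
where $\Theta=\xi_0$ and $W_k=\xi_k$ are scalars for $k\ge1$, and $W_k=0$ for $k\le0$. Its transition matrix is constant and has norm one. The measurements involve only the $W$ components, and the quantity to estimate is $\Theta$. The KF thus has mean zero and $\sigma=1$.

Call a law $P$ of $W=(W_1,\dots,W_t)$ *admissible* if the conditional density of each $W_k$, given the past, lies in the COR class of ratio $\kappa_s$. Let $\underline e$ and $\overline e$ be the infimum and supremum of $E_P\ell$ over admissible laws.

**Lemma 2.** *In a register system, the posterior upper expectations of functions of $\Theta$ are those of the COR class around $\phi$ with ratio*
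$$K=\kappa_0\,\kappa_m^{2t}\;\overline e/\underline e.\tag{11}$$
*In particular, $\Gamma=\gamma(K)$.*

*Proof:* Integrating $W$ out of (3) leaves $q_0(\Theta)$ times a factor in $[\kappa_m^{-t}\underline e,\kappa_m^t\overline e]$. So every posterior of $\Theta$ lies in the stated class. Conversely, all the weights may depend on $\Theta$. We can make them nearly maximal on any given Borel set and nearly minimal on its complement. This approximates each two-valued extremal density of the class. ■

The next lemma removes the degeneracies of a register system.

**Lemma 3.** *A register system can be changed, in polynomial time, into a system of polynomial size with $P_0,Q\succ0$ and with every $C_k$ of full column rank, so that $\Gamma$ changes by at most $1$. Constant matrices stay constant, and the added observations are zero.*

*Proof:* Use noise vectors of dimension $t+1$, with $G_0=\mathrm{diag}(1,s,\dots,s)$ and $G_k=\mathrm{diag}(s,\dots,s,1)$ for $k\ge1$. Append the rows $sI$ to $C_k$, with observed value zero. At $s=0$, equations (2) and (4) show that $\Gamma$ is unchanged.

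Fix the weights in (3), and let $s$ vary in $[0,1]$. By (6), the density of $\pi$ with respect to the nominal law of $\xi$ is at most $e^{\mathrm{poly}(S)}$. Thus $E_\pi e^{\|\xi\|^2/4}\le e^{\mathrm{poly}(S)}$, and the first four moments of $\|\xi\|$ are polynomially bounded.

Let $h$ be the first component of $x_t$, or its square. Then
$$\partial_sE_\pi h=E_\pi\partial_sh+\mathrm{Cov}_\pi(h,\partial_s\ln\ell).$$
As the transition matrix has norm one, $h$, $\partial_sh$ and $\partial_s\ln\ell$ are polynomials in $\xi$ of degree at most two with polynomially bounded coefficients. The derivative is therefore polynomially bounded, uniformly in the weights. So the upper mean, the KF mean and the KF variance all move by at most $s\,\mathrm{poly}(S)$. Take $1/s$ to be a sufficiently large polynomial in $S$. ■

Suppose a reduction yields efficiently computable numbers $0\le\Lambda_0<\Lambda_1$, with $\ln K\ge\Lambda_1$ when $\Phi$ is true and $\ln K\le\Lambda_0$ when it is false. By Lemmas 1–3, the two ranges of $\Gamma$ are then separated by at least
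$$(\Lambda_1-\Lambda_0)/\sqrt{2\Lambda_1}-5.\tag{12}$$
An approximation with error below half of this amount decides $\Phi$. By padding $\Phi$, we may always assume that $t$ is large.

### 5.2. Hardness of approximation

**Theorem 4.** *Let $\epsilon_s>0$, and let $\epsilon_0,\epsilon_m$ be arbitrary. There is $c>0$ such that computing $\Gamma$ within $c\sqrt t$ is PSPACE-hard. This holds even if $C_k$ is the only time-varying matrix, $P_0,Q\succ0$, every $C_k$ has full column rank, and all observations are zero.*

*Proof:* Take the game of Theorem 3, and list its moves and forecasts in their order of play in a vector $v$. Clearing denominators gives $8n_bn_cJ=\|Dv\|^2$, where $D$ has $m=11n_bn_c$ rows, each computing some $v_i\pm v_j$.

There are absolute constants $\alpha_1>\alpha_0>0$ with the following property. If $\Phi$ is true, the player secures $\|Dv\|\ge\alpha_1\sqrt m$. If it is false, the opponent secures $\|Dv\|\le\alpha_0\sqrt m$.

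Let $d_i$ count the occurrences of $v_i$ in the rows. Then, for every vector $\zeta$,
$$\sum d_i=2m,\qquad\|D\zeta\|^2\le2\sum d_i\zeta_i^2.\tag{13}$$

Let $\eta>0$ and the integers $h,M$ be constants to be chosen. Divide time into consecutive blocks, in the order of play. A move $v_i$ receives $Md_i$ instants and a forecast receives one, so $Mm\le t\le2Mm$. Let $V_i$ be the average of $W_k$ over block $i$. Averages over empty blocks are set to zero and do not enter $DV$.

In the register system, take $C_k=0$ for $k<t$ and $C_tx_t=hDV$, and observe zero. Then $\ell=e^{-F}$ with $F=\frac12h^2\|DV\|^2$.

*True formulas.* Draw the noise of each forecast from $\phi$, and put $v_i=V_i/g$. Let the player answer with its winning signs. During the block of a move $v_i$, draw independent noises from the extremal density of mean $gv_i$. This law is admissible.

We have $DV=gDv+D\zeta$, where $\zeta$ vanishes at forecasts and is the centred block average at moves. By (9), conditionally on the past, $E\exp(Md_i\zeta_i^2/(4v_*))\le\sqrt2$. Markov's inequality and (13) then bound the probability that $\|D\zeta\|>\eta\sqrt m$. For $\eta<g\alpha_1$, we obtain
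$$\underline e\le\exp\big(-\tfrac12h^2m(g\alpha_1-\eta)^2\big)+2^m\exp\big(-M\eta^2m/(8v_*)\big).\tag{14}$$

*False formulas.* Let $P$ be any admissible law. For a move, define $gv_i$ as the average over its block of the conditional means of the $W_k$ given their past. Then $v_i\in[-1,1]$, and it is known by the end of the block. For a forecast, let $v_i$ be the opponent's response to the earlier moves.

Define $P'$ by keeping the conditional densities of $P$ in the blocks of moves, and drawing the noise of each forecast uniformly from $[gv_i-\eta,gv_i+\eta]$. The conditional densities of $P$ are at least $\phi/\kappa_s$. Hence $\mathrm{KL}(P'\|P)\le mc_\eta$, with $c_\eta$ independent of $h$ and $M$.

At a move, $\zeta_i=V_i-gv_i$ is an average of martingale differences under $P'$. If $M\ge\kappa_s/\eta^2$, it follows that $E_{P'}\zeta_i^2\le\eta^2$ for every $i$. By (13), $E_{P'}\|D\zeta\|^2\le4m\eta^2$. Inequality (10) gives
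$$-\ln\underline e\le\tfrac12h^2m(g\alpha_0+2\eta)^2+mc_\eta.\tag{15}$$

*The value of $\overline e$.* For any formula, the last argument with nominal $P$ and $v=0$ gives
$$0\le-\ln\overline e\le2h^2m\eta^2+mc_\eta.\tag{16}$$

Choose $\eta<g\alpha_1$ so that $(g\alpha_1-\eta)^2-4\eta^2>(g\alpha_0+2\eta)^2$. Next choose $h$ so that $h^2/2$ times the difference exceeds $2c_\eta+2$. Finally choose $M\ge\kappa_s/\eta^2$ so that the second term of (14) is at most the first.

By (11) and (14)–(16), we obtain thresholds with $\Lambda_1-\Lambda_0\ge m$ and $\Lambda_1=O(t)$. Since $m\ge t/(2M)$, the separation (12) is of order $\sqrt t$. ■

The same reduction covers the two summaries of the posterior considered in [1].

**Corollary 1.** *Let $\epsilon_s>0$ and fix $\alpha\in(0,1)$. There is $c>0$ such that, for systems (1), each of the following is PSPACE-hard to approximate within a factor $1+c$:*

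- *the width of $\mathcal X^*$ in a given direction;*
- *the length of the shortest interval that contains $a^TX_t$ with lower posterior probability at least $1-\alpha$.*

*Proof:* Use the register systems above, without applying Lemma 3. By Lemma 2, the width is $2\gamma(K)$. The shortest interval is symmetric, and its complement has standard Gaussian probability $\alpha/(\alpha+K(1-\alpha))$. Both quantities equal $2\sqrt{2\ln K}+O(1)$, and $\Lambda_1/\Lambda_0$ is bounded away from one. ■

## 6. Time-invariant systems

In [1, Sec. 10] all matrices are constant. This is an obstacle for the reduction, because every linear form that is measured is also measured at all its time shifts. We place the moves at times with distinct differences, so that these shifts create no new couplings between moves. Large observations remove the effect of the imprecision between moves, and the noise at those times supplies the forecasts.

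**Theorem 5.** *Let $\epsilon_s>0$, let $\epsilon_0,\epsilon_m$ be arbitrary, and fix $0\le\beta<1/2$. Computing $\Gamma$ within $t^\beta$ is PSPACE-hard for time-invariant systems with $P_0,Q\succ0$ and observability index one.*

*Proof:* By Lemma 3, it suffices to construct a register system with constant $C$.

*Step 1: construction.* Take the game of Theorem 3, and let $w$ be the least positive integer with $c_0w^2n_c\ge6N$. Put $w_i=w$ for coins and $w_i=1$ for other moves. Fix an integer $n_0\ge8$ with $(n_0-4)/(n_0+3)>\frac12+\beta$. Let the integer $1/\delta$ be a sufficiently large polynomial in $|\Phi|$, and set
$$M=\delta^{-n_0},\qquad\tau=M/\delta^2,\qquad\lambda=g^2M^2/\tau,\qquad\chi=\delta^2w^2n_c/6.$$
The symbol $O^*$ hides factors polynomial in $|\Phi|$ and independent of $\delta$. Since $n_0\ge8$, we have $1+\sqrt\lambda=O(\delta^3\lambda)$.

Let $t_i=4\tau(i+2Ni^2)$ and $t=2t_N+4\tau$. The differences $t_j-t_i$ with $i<j$ are distinct: reducing $(t_j-t_i)/(4\tau)$ modulo $2N$ gives $j-i$, and then $j+i$ is determined. Move $i$ receives the window of $w_iM$ instants starting at $t_i$. The set $\mathcal I$ of all other instants is called *idle*.

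With $Z_k=W_{k-\tau+1}+\dots+W_k$, define
$$F(W)=\sum_{k=1}^t\bigg[\frac{\delta Z_k^2}{2\tau^2}+\frac{\chi}{8n_b\tau^2}\sum_{(i,j,\pm)}\Big(\frac{Z_{k-(t_j-t_i)}}{w_i}\pm\frac{Z_k}{w_j}\Big)^2+\frac{W_k^2}{2t^2}\bigg]=\tfrac12W^THW.\tag{17}$$
The moving sum has operator norm at most $\tau$, and $t=O^*(\tau)$. Hence $\|H\|=O^*(\delta)$ and $\operatorname{tr}H=O^*(1)$.

The bracket in (17) equals $\frac12\|Cx_k\|^2$ for a constant rational $C$ of polynomial size. Indeed, a square with rational weight $a_1/a_2$ is the sum of $a_1a_2$ squares with gain $1/a_2$. For the last term we use the single output $W_k/t$.

Let $\Omega_k=t$ for idle $k$, and $\Omega_k=0$ otherwise. For the output $W_k/t$, observe $\Omega_k(t+1/t)$. For every other output, observe the value it takes at $W=\Omega$. Then
$$\ell(W)\propto\exp\big(\Omega^TW-F(W-\Omega)\big).$$

*Step 2: the idle noises behave as precise ones.* A Gaussian change of variables gives
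$$E_0\Big[\ell\prod q_k\Big]\propto E_0\Big[e^{-F(W)}\prod q_k(W+\Omega)\Big],$$
with a constant independent of $q$. In the windows, the shifted factors still range over all admissible conditional densities. At idle times they lie in $[1/\kappa_s,\kappa_s]$.

A two-valued $q_k$ with its jump at $t/2$ attains either endpoint up to a factor $1+O(e^{-t^2/8})$, unless $W_k\le-t/2$. These exceptional events contribute at most $t\kappa_s^te^{-t^2/8}$, whereas the expectation on the right is at least $\kappa_s^{-t}e^{-\operatorname{tr}H/2}$. Therefore
$$\ln(\overline e/\underline e)=2|\mathcal I|\ln\kappa_s+\ln(\overline e'/\underline e')+O(1).\tag{18}$$
Here $\underline e'$ and $\overline e'$ are the extremes of $E_Pe^{-F}$ over admissible laws whose idle noises are conditionally standard Gaussian. By Jensen's inequality, $0\le-\ln\overline e'\le\operatorname{tr}H/2=O^*(1)$. It remains to estimate $\underline e'$.

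*Step 3: the response to the moves.* Let $z$ be supported in the windows, with $|z_k|\le g$ and average $gu_i$ over window $i$. Its moving sum consists of pulses of height $gMw_iu_i$ on $[t_i,t_i+\tau)$, apart from $O^*(M)=O^*(\delta^2\tau)$ instants at their edges. All pulses in (17), delayed or not, end before time $t$.

For $i<j$, the delay $t_j-t_i$ aligns pulse $i$ with pulse $j$ and makes no other pair overlap. The remaining pulses contribute only nonnegative multiples of single squares. The same is true of the extra contributions when $i=j$. Thus
$$F(z)=\lambda\Big[\sum_i\vartheta_iu_i^2+\chi B(u)+O^*(\delta^3)\Big],\tag{19}$$
with explicit rationals $\vartheta_i=O^*(\delta)$ satisfying $\vartheta_i\ge\delta w_i^2/2$. Put $\vartheta=\sum\vartheta_i$.

Let $f_i^-$ and $f_i^+$ be the restrictions of the sequence
$$k\mapsto\frac{gMw_i\delta}\tau\Big(1-\frac{|k-t_i|}\tau\Big)^+$$
to the instants before and after window $i$. These vectors have disjoint supports in $\mathcal I$, and
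$$\|f_i^\pm\|^2=\lambda\big[\delta^2w_i^2/3+O^*(\delta^4)\big],\qquad Hz=\sum_iu_i(f_i^-+f_i^+)+\varepsilon,\qquad\|\varepsilon\|=O^*(\delta^2\sqrt\lambda).\tag{20}$$

To check the last bound, note that the first term of (17) acts on $z$ by the kernel $(\delta/\tau)(1-|k-k'|/\tau)^+$. Moving the mass of each window to $t_i$ changes the result by $O^*(\delta^3\sqrt\lambda)$ in norm. The part lying inside the windows has norm $O^*(\delta M^{3/2}/\tau)=O^*(\delta^2\sqrt\lambda)$. The second term gives $O^*(1)$ sequences of height $O^*(\delta^2M/\tau)$ and length $O(\tau)$. The third gives $z/t^2$.

*Step 4: true formulas.* Let coin $u_i$ be the sign of $\langle f_i^-,W\rangle$, which is known before window $i$. Choose the other moves by Theorem 3, so that $B(u)=1$. In window $i$ use the extremal density of mean $gu_i$, and let $z$ equal $gu_i$ there.

By convexity, and because $u_i\langle f_i^-,W-z\rangle\ge0$ for every coin,
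$$F(W)\ge F(z)+\langle b_u,W-z\rangle,\qquad b_u=Hz-\sum_{i\in\mathcal C}u_if_i^-.$$

There are at most $2^N$ plays $u$. On the event that $u$ is played, our law coincides with the product law $P_u$ obtained by fixing $u$ in advance. The idle noises are standard Gaussian under $P_u$, and $b_u=\varepsilon$ in the windows. By (9) and (20),
$$\ln E_{P_u}e^{-\langle b_u,W-z\rangle}\le\tfrac12\|b_u\|^2+\tfrac12v_*\|\varepsilon\|^2\le\lambda\big[\chi+N\delta^2/3+O^*(\delta^3)\big].$$
Summing over the plays and using (19), we find
$$-\ln\underline e'\ge\lambda\big[\vartheta-N\delta^2/3-O^*(\delta^3)\big].\tag{21}$$

*Step 5: false formulas.* Fix any law $P$ in the definition of $\underline e'$. In the windows, let $z_k$ be the conditional mean of $W_k$ given the past. Define $u$ as in Step 3, and let $p$ be the forecasts of Theorem 3.

Obtain $P'$ from $P$ by shifting the idle noises by
$$\omega=-\sum_{i\in\mathcal C}(p_if_i^-+u_if_i^+).$$
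Each $\omega_k$ depends only on the past, so $\mathrm{KL}(P'\|P)=\frac12E_{P'}\|\omega\|^2$.

Under $P'$ we have $W=z+\omega+\zeta$, where the $\zeta_k$ are martingale differences of variance at most $\kappa_s$. Hence $E_{P'}F(\zeta)=O^*(1)$. By the Cauchy–Schwarz inequality, $E_{P'}F(W)\le E_{P'}F(z+\omega)+O^*(\sqrt\lambda)$.

Also $F(\omega)\le\|H\|\|\omega\|^2=O^*(\delta^3\lambda)$. Expanding with (19) and (20) gives
$$F(z+\omega)+\tfrac12\|\omega\|^2=\lambda\Big[\sum_i\vartheta_iu_i^2-\frac{2\chi}{n_c}\sum_{i\in\mathcal C}u_i^2+\chi J(u,p)+O^*(\delta^3)\Big].$$
For coins, $\vartheta_i\ge2\chi/n_c$, so the first two terms total at most $\vartheta-2\chi$. Moreover, $J\le2-c_0$ and $c_0\chi\ge N\delta^2$. By (10),
$$-\ln\underline e'\le\lambda\big[\vartheta-N\delta^2+O^*(\delta^3)\big].\tag{22}$$

*Step 6: the gap.* For $1/\delta$ a large enough polynomial, we have $t\le\delta^{-n_0-3}$. Equations (11), (18), (21) and (22) then give computable thresholds with $\Lambda_1=O(t)$ and
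$$\Lambda_1-\Lambda_0\ge\lambda\delta^2/3\ge\tfrac13g^2\,t^{(n_0-4)/(n_0+3)}.$$
By the choice of $n_0$, the separation (12) exceeds $3t^\beta$ for large $t$. ■

## 7. Other sets of distributions

The proof of Theorem 4 uses little of the COR structure. It also applies to other instances of the general filter of [2].

**Theorem 6.** *Fix a convex set $\mathcal P$ of distributions on $\mathbb R$ such that:*

1. *$\sup_{P\in\mathcal P}E_Pe^{sW^2}<\infty$ for some $s>0$;*
2. *every member is at least $p_*(w)\,dw$, for one continuous and positive function $p_*$;*
3. *the members do not all have the same mean.*

*Consider time-varying linear systems with Gaussian initial state and measurement noise, driven by a scalar noise whose conditional law, given the past states, may be any member of $\mathcal P$. There is $c>0$ such that it is PSPACE-hard to compute, within $c\sqrt t$, the upper posterior mean of a constant state component with unit prior variance.*

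*Proof:* The means form a bounded interval of positive length. Choose a rational $m_0$ and numbers $0<g<g'$, with $g'\alpha_0<g\alpha_1$, so that this interval contains $[m_0-g,m_0+g]$ and is contained in $[m_0-g',m_0+g']$.

Use the register system of Theorem 4, and observe the output corresponding to $W_k\equiv m_0$. After translation we may assume $m_0=0$. Lemma 2 holds with $K=\overline e/\underline e$.

Condition 1 gives (9) and a uniform bound on variances. Condition 2 gives the constant $c_\eta$. Members with means $\pm g$ yield (14), and a member with mean zero yields (16). Inequality (15) holds with $g'$ in place of $g$. Since $g'\alpha_0<g\alpha_1$, the constants can be chosen as before. ■

The theorem covers the mixtures of $\mathcal N(\mu,1)$ with $\mu$ in a nondegenerate bounded interval. It also covers a Gaussian contaminated by an arbitrary distribution on such an interval.

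## 8. Conclusions

For linear systems of arbitrary dimension, the cost of the density-ratio filter is decided by the imprecision of the dynamics. With $\epsilon_s=0$ there is a fully polynomial approximation scheme. With any fixed $\epsilon_s>0$ the problem is PSPACE-complete. It stays hard at an error of the order of the KF's own worst-case error, and at every smaller power of $t$ for time-invariant observable systems. Unless $\mathrm{BPP}=\mathrm{PSPACE}$, no Monte Carlo implementation can guarantee these accuracies in polynomial time, even when the observability index is one.

Three restrictions of the reductions suggest further work. First, the state dimension grows with the horizon and one mode is only weakly observed. The results therefore do not conflict with a cost linear in time for a fixed system, and they leave open the case of uniformly fast forgetting. Second, the noise law may depend on the state, as in [1, Eq. (51)]; independent noises with unknown densities pose a different problem. Third, the proofs need an imprecise mean. Benavoli and Zaffalon suggested adding moment or symmetry constraints to sharpen their inferences, and it would be useful to know whether such constraints also restore tractability.
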